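# A Data-Rate Theorem for Competitive Perimeter Defense of Conical Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-speed vehicle with capture radius $r$ defends a perimeter in a planar cone of unit radius. Intruders move radially inward at speed $v$ and need time $T$ to reach the perimeter. We ask how much the vehicle has to be told. It senses only within a range $s\ge r$, and a station that sees every intruder sends it $b$ bits per unit time. We fix the cone and the perimeter, and assume that $v/s$ is large, that $v$ is bounded away from $1$, and that $T$ exceeds the diameter of the perimeter by a fixed factor. No deterministic algorithm has a finite competitive ratio if $bT<\log_2(v/s)-O(1)$. For $b\le 1/8$, a finite ratio is achieved as soon as $bT\ge\log_2(v/s)+O(1)$. Whenever $bT$ exceeds $\log_2(v/s)$ by a fixed factor, the optimal competitive ratio is
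$$\Theta\Big(\max\Big\{1,\ \min\Big\{\frac vs,\ \frac1{\sqrt{bs}}\Big\}\Big\}\Big),$$
with constants independent of $v$, $r$, $s$ and $b$. The lower bound in this formula also holds for randomized algorithms and for a station that knows the future.

## I. Introduction

This paper studies the information needed to defend a perimeter in a conical environment. In the model of Bajaj et al. [1], intruders appear on the outer arc of a cone at arbitrary times and move radially toward an inner arc. One vehicle tries to bring as many of them as possible within its capture radius $r$, and it is compared with an offline vehicle that knows the whole input. Every intruder is visible to the vehicle from the moment it appears. A small aerial vehicle, however, typically sees only its surroundings and learns the rest from a ground radar, over a link of limited capacity.

The three algorithms of [1] use very little of the information available to them. Angular Sweep uses none. Apart from a start signal, Conical Compare and Capture needs one bit per epoch, namely left or right. Stay Near Perimeter (SNP) needs the name of one of $n_s=\Theta(1/r)$ sectors per decision, and it is $(3n_s-1)/2$-competitive. Each of them could therefore be flown by a vehicle with no sensor and a slow link. This raises two questions. How slow can the link be? What is the best competitive ratio at a given rate?

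Competitive perimeter defense has also been studied on a line [2], on trees [3] and with several vehicles [4], in each case with full observation of the released intruders. Its counterpart for stationary requests is the dynamic traveling repair problem with deadlines [5], [6]. From that literature we borrow two devices: requests are grouped into batches, and a commitment is abandoned only for one of twice the value. See [5], and see [7] for the same doubling rule in interval scheduling. Routing with a limited sensing range has been analyzed for stochastic arrivals in [8].

A second related area is control under communication constraints, where data-rate theorems give the least rate at which a plant can be stabilized [9], [10]. In online computation, advice complexity trades bits against the competitive ratio [11]. The closest result we know is due to Pelc and Yadav [12]. They show that, with $z$ bits of advice, finding one stationary target within a known distance $D$, using a known vision radius $s<0.9D$, takes a path of length $\Theta(D+D^2/(2^zs))$. Our first lower bound is a streaming version of their pigeonhole argument. With one target, the benefit of advice is exponential in the number of bits. We find that against many intruders the competitive ratio improves only as the square root of the rate. We are not aware of an earlier trade-off between data rate and competitive ratio in perimeter defense.

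Our contributions are as follows. Let $s\ge r$ be the sensing range, $b$ the bit rate, $v$ the intruder speed and $T$ the flight time of an intruder, and put $K=v/s$. We fix the geometry and a margin $\delta\in(0,1)$. We assume that $v\le1-\delta$, that the diameter of the perimeter is at most $(1-\delta)T$, and that $K$ is large.

1. A finite deterministic competitive ratio requires $bT\ge\log_2K-O(1)$. If $b\le1/8$, then $bT\ge\log_2K+O(1)$ suffices.
2. If $(1-\delta)bT\ge\log_2K$, the optimal ratio is within a constant factor of $\max\{1,\min\{K,(bs)^{-1/2}\}\}$.

In particular, let $r\to0$ with the other parameters fixed in the regime of SNP. At the rate that SNP uses, the optimal ratio for a vehicle without a sensor is $\Theta\big((r\log(1/r))^{-1/2}\big)$, whereas the guarantee of SNP is $\Theta(1/r)$. A bounded ratio needs, and is attained at, a rate of order $1/r$.

Section II gives the model. Section III proves the two lower bounds, and Section IV presents and analyzes two algorithms. Section V describes the resulting parameter regimes, and Section VI lists what remains open.

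## II. Problem Description

In polar coordinates, the environment is $\mathcal E=\{(y,\alpha):0\le y\le1,\ |\alpha|\le\theta\}$, where $0<\theta\le\pi$. The perimeter is the arc $y=\rho$, where $0<\rho<1$. For an intruder speed $0<v<1$, put
$$T=\frac{1-\rho}{v},\qquad \Delta=2\rho\sin\big(\min\{\theta,\pi/2\}\big).$$
Thus $\Delta$ is the diameter of the perimeter. An intruder released at time $t_0\ge0$ and angle $\alpha$ is at $(1-v(t-t_0),\alpha)$ for $t\in[t_0,t_0+T]$. It is *captured* if it is within distance $r>0$ of the vehicle at some such time. A *trajectory* is a path in $\mathcal E$ with speed at most $1$ that starts at $(\rho,0)$ at time $0$.

We give this intruder the *label* $z=(u,\alpha)$, where $u=1+vt_0$. Its position at time $t$ is $\Phi_t(z)=(u-vt,\alpha)$. A label is *active* at time $t$ if $\rho\le u-vt\le1$. An *input* $I$ is a finite multiset of labels. Lengths and distances between labels are taken in the $\ell^1$ norm unless marked otherwise.

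The vehicle has a sensor of range $s\ge r$. A trajectory $x$ *exposes* the label $z$ at time $t$ if $z$ is active and $|x(t)-\Phi_t(z)|\le s$. The vehicle then learns how many intruders carry that label.

**Definition 1 (Rate-$b$ algorithm).** For $b\ge 0$, a rate-$b$ algorithm consists of a station and a pilot.

- The *station* produces bits $\sigma_1,\sigma_2,\dots$. Bit $\sigma_i$ is delivered at time $i/b$ and is a function of the intruders released up to that time. If $b=0$, no bit is delivered.
- The *pilot* assigns a trajectory $x_{\sigma,I}$ to every bit sequence $\sigma$ and every input $I$, subject to the following *causality* condition. Suppose that $\sigma$ and $\sigma'$ agree on the bits delivered before time $t$, and that $I$ and $I'$ have equal multiplicities at all labels that $x_{\sigma,I}$ exposes before time $t$. Then $x_{\sigma,I}=x_{\sigma',I'}$ on $[0,t]$.

No limit is placed on computation or memory.

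**Definition 2 (Competitive ratio).** Let $A(I)$ be the number of intruders captured by algorithm $A$, and let $\mathcal O(I)$ be the largest number captured by any trajectory. Algorithm $A$ is *$c$-competitive* if $\mathcal O(I)\le c\,A(I)$ for all $I$. We write $c(b)$ for the infimum of such $c$ over all rate-$b$ algorithms, with $c(b)=\infty$ if there is none.

Throughout, we fix $\rho$, $\theta$ and a margin $\delta\in(0,1)$, and we assume
$$v\le1-\delta,\qquad \Delta\le(1-\delta)T.\tag{1}$$
For small $r$, the second condition is close to necessary: by [1], even full observation gives no finite ratio when $T<\Delta-2r$.

A *constant* means a number that depends only on $\rho$, $\theta$ and $\delta$. This also applies to the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$. Logarithms are to base $2$. We put
$$K=\frac vs,\qquad B=bT,\qquad F=\max\Big\{1,\ \min\Big\{K,\ \frac1{\sqrt{bs}}\Big\}\Big\},$$
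with $1/\sqrt{bs}=\infty$ if $b=0$. Up to a constant factor, $K$ is the area of the environment divided by the area that the sensor can scan in one flight time. The number $B$ counts the bits sent per flight time.

*Problem Statement:* Determine when $c(b)$ is finite, and find its order of magnitude as a function of $b$, $s$, $r$ and $v$.

## III. Fundamental Limits

We begin with two geometric lemmas. The first bounds how quickly any vehicle can move among labels. The *halves* of the label set are $\{\alpha\ge0\}$ and $\{\alpha\le0\}$. Define
$$\lambda=2/\rho,\qquad \Lambda=2(3\lambda+1)^2,\qquad \mathcal Z=\{(1+is,\ js): i,j\in\mathbb Z_{\ge0},\ js\le\theta\}.$$

**Lemma III.1.** Let $x$ be a trajectory.

(a) Let $z$ and $z'$ lie in the same half and be active at times $t$ and $t'$, respectively. If $|x(t)-\Phi_t(z)|\le w$ and $|x(t')-\Phi_{t'}(z')|\le w$, then $\|z-z'\|_\infty\le\lambda(|t-t'|+2w)$.

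(b) During a time interval of length $\ell\ge s$, the trajectory exposes at most $\Lambda\ell/s$ points of $\mathcal Z$.

*Proof.* (a) Let $y,y'\ge\rho$ be the radii of $\Phi_t(z)$ and $\Phi_{t'}(z')$, and let $d$ be the distance between these two points. Then $d\le|t-t'|+2w$ and
$$d^2=(y-y')^2+4yy'\sin^2\frac{\alpha-\alpha'}2 .$$
Since $|\alpha-\alpha'|\le\pi$, we get $|\alpha-\alpha'|\le\pi d/(2\rho)\le\lambda d$. Also $|u-u'|\le d+v|t-t'|\le2(|t-t'|+2w)$, and $2\le\lambda$.

(b) Split the interval into at most $2\ell/s$ parts of length at most $s$. By (a), the points of $\mathcal Z$ exposed in one part have $\ell^\infty$-diameter at most $3\lambda s$. There are therefore at most $(3\lambda+1)^2$ of them. ∎

The second lemma shows that the vehicle can follow any sufficiently short curve of labels.

**Lemma III.2.** Let $R$ be a rectangle of labels, all active throughout $[t,t+\ell]$. Let $\gamma$ be a polygonal curve in $R$ from $z_0$ to $z_1$, of length at most $\delta\ell$. Then the vehicle can move from $\Phi_t(z_0)$ to $\Phi_{t+\ell}(z_1)$ during this interval, exposing every label of $R$ within distance $s$ of $\gamma$. In doing so, it captures every remaining intruder whose label is in $R$ and within distance $r$ of $\gamma$.

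*Proof.* Traverse $\gamma$ at $\ell^1$-speed at most $\delta$, and put $x(t')=\Phi_{t'}(\gamma(t'))$. All radii are at most $1$, so the speed of $x$ is at most $v+\delta\le1$. For the same reason, $|\Phi_{t'}(z)-\Phi_{t'}(z')|\le\|z-z'\|_1$ for active labels $z,z'$. ∎

We call this motion *tracking* $\gamma$. We can now state the first limit.

**Theorem III.3 (Necessary rate for a finite ratio).** Assume (1). If $c(b)<\infty$, then
$$2^B\ge K\cdot\min\Big\{\frac{\theta}{4\Lambda},\ 1-\rho\Big\}.$$

*Proof.* The idea is that a lone intruder must be found by a vehicle that has so far sensed nothing.

Let $h=\min\{1/b,T\}$, so that $T/h=\max\{B,1\}\le2^B$. If $h<s$, then $2^B>T/s=(1-\rho)K/v^2\ge(1-\rho)K$, as required. So assume $h\ge s$.

Let $Z$ be the set of points of $\mathcal Z$ with $u\le1+vh$. Then $|Z|\ge vh\theta/s^2$, and no point of $Z$ is active after time $T+h$. An offline vehicle can reach any point of the perimeter in time $\Delta\le T$, so it captures any single intruder. An algorithm with a finite ratio must therefore capture $z$ on the input $\{z\}$, for each $z\in Z$.

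Let $\sigma$ be the sequence sent on that input. If $x_{\sigma,\emptyset}$ never exposed $z$, causality would give $x_{\sigma,\{z\}}=x_{\sigma,\emptyset}$, and $z$ would be lost. Hence every point of $Z$ is exposed by some trajectory $x_{\sigma,\emptyset}$.

Cover $[0,T+h]$ by the intervals $[ih,(i+1)h]$ with $0\le i\le\lceil T/h\rceil$, and note that $\lceil T/h\rceil\le B+1$. At most $i$ bits are delivered before time $(i+1)h$. So the trajectories $x_{\sigma,\emptyset}$ have at most $2^i$ distinct restrictions to the $i$-th interval, and at most $2^{B+2}$ restrictions over all the intervals. By Lemma III.1(b),
$$2^{B+2}\,\frac{\Lambda h}{s}\ \ge\ |Z|\ \ge\ \frac{vh\theta}{s^2}.$$
This gives $2^B\ge\theta K/(4\Lambda)$. ∎

The second limit applies at every rate.

**Theorem III.4 (Lower bound on the ratio).** Assume (1). For every $b\ge0$, we have $c(b)=\Omega(F)$. This remains true if the station knows the whole input in advance. It also remains true if the station and the pilot share a random seed, independent of the input, and $A(I)$ is replaced by its expectation.

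*Proof.* We hide about one intruder in each square of a long sequence of adjacent squares. The offline vehicle goes straight from one intruder to the next, while the online vehicle pays for each one in search time or in bits.

Put
$$\ell_0=\frac{\delta T}4,\qquad a_0=v\ell_0=\frac{\delta(1-\rho)}4,\qquad \kappa=\min\Big\{\frac\theta2,\frac{\delta a_0}3\Big\},\qquad q=\Big\lfloor\min\Big\{\frac1{\sqrt{bs}},\ \kappa K\Big\}\Big\rfloor .$$
Here $a_0$ and $\kappa<1$ are constants. If $q=0$, then $F\le1/\kappa$, and the trivial bound of $1$ on the ratio suffices. Otherwise $q\ge\kappa F/2$, so it is enough to prove a lower bound of $\Omega(q)$. Let $w=qs$, and note that $w\le\kappa v$.

*The input.* Let $R=[1,1+a_0]\times[0,\theta]$. Since $w\le\min\{a_0,\theta\}$, the rectangle $R$ contains a rectangular array of at least $a_0\theta/(4w^2)$ squares of the form
$$[1+iw,\,1+(i+1)w)\times[jw,\,(j+1)w).$$
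Since $w\le v\theta/2$, this number is at least $\ell_0/(2w)$.

Order the squares row by row, in alternating directions, and keep the first $M=\lfloor\delta\ell_0/(3w)\rfloor$. Since $3w\le\delta a_0\le\delta\ell_0$, we have $M\ge\delta\ell_0/(6w)$. Each square contains $q^2$ points of $\mathcal Z$. Let $Z$ be the set of these points in the $M$ squares. The random input $I$ contains each point of $Z$ independently with probability $p=1/q^2$.

*The offline vehicle.* Choose one point of $Z$ in each square, taking an occupied point if there is one. Consecutive squares share a side, so the polygonal curve through the chosen points has length at most $3wM\le\delta\ell_0$.

All of $R$ is active during $[T-\ell_0,T]$, at radii at most $\rho+2\ell_0$. Since $\Delta+2\ell_0\le T-\ell_0$, the vehicle can be at the start of the curve at time $T-\ell_0$ and then track it. Each square is occupied with probability at least $1-1/e>1/2$. Hence
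$$\mathbb E\,\mathcal O(I)\ge\frac M2\ge\frac{\delta^2}{48}\cdot\frac{T}{qs}.\tag{2}$$

*The online vehicle.* Fix a bit sequence $\sigma$, whether or not the station would send it. List the points of $Z$ in the order in which $x_{\sigma,I}$ first exposes them, breaking ties by a fixed order. No point of $Z$ is active after time $2T$, and $s\le w\le T$. By Lemma III.1(b), the list has at most $Q=2\Lambda T/s$ entries.

We claim that the first $j$ entries and their occupancies determine the next entry, or the fact that there is none. Take two inputs contained in $Z$ that share these data. Let $t$ be the earliest time at which either run exposes a $(j+1)$-th entry. If there is no such time, both lists end. Otherwise, the run that attains $t$ has exposed, before time $t$, only labels at which the two inputs agree. By causality, the two trajectories coincide on $[0,t]$, so their $(j+1)$-th entries coincide.

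It follows that each entry is occupied with probability $p$, conditionally on the earlier entries and their occupancies. If $X_\sigma$ is the number of occupied entries, then
$$\mathbb E\,2^{X_\sigma}\le(1+p)^Q\le2^{2pQ}.$$

Only the first $\lfloor2B\rfloor$ bits of $\sigma$ affect $X_\sigma$. A captured intruder is exposed, so $A(I)\le\max_\sigma X_\sigma$, however the station chooses its bits. By Jensen's inequality,
$$2^{\mathbb E A(I)}\le\sum_{\sigma\in\{0,1\}^{\lfloor2B\rfloor}}\mathbb E\,2^{X_\sigma}\le2^{2B+2pQ}.$$
Since $b\le1/(q^2s)$, this gives
$$\mathbb E\,A(I)\le(2+4\Lambda)\frac{T}{q^2s}.\tag{3}$$

A $c$-competitive algorithm satisfies $\mathbb E\,\mathcal O(I)\le c\,\mathbb E\,A(I)$. By (2) and (3), $c=\Omega(q)$. We never used that the station is causal. For a randomized algorithm, (3) holds for each value of the seed, and hence on average. ∎

## IV. Algorithms

Both algorithms use a frame length $\tau$ and an integer $N\ge2$ with $N\tau\le T$. *Frame* $k\ge0$ is the time interval $[k\tau,(k+1)\tau]$. *Batch* $k$ consists of the intruders released in $[k\tau,(k+1)\tau)$. Their labels lie in
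$$R_k=[1+vk\tau,\ 1+v(k+1)\tau]\times[-\theta,\theta].$$
All of $R_k$ is active throughout frames $k+1,\dots,k+N-1$.

For $0<w\le\min\{v\tau,2\theta\}$, the *$w$-grid* divides each side of $R_k$, of length $L$ say, into $\lceil L/w\rceil$ equal parts. Its closed cells have sides between $w/2$ and $w$, so there are at most $8\theta v\tau/w^2$ of them. Every point of a cell is within distance $w$ of its center.

A *chain* is a sequence of cells in which consecutive cells are equal or share a side. A label lies in a chain if it lies in one of its cells. The *snake* is the chain that visits every cell once, row by row in alternating directions.

At time $(k+1)\tau$, the station assigns a value $V_k\ge0$ to batch $k$, with $V_k=0$ if the batch is empty. It then applies the following doubling rule (cf. [5], [7]). Let $j$ be the most recently accepted batch. Batch $k$ is *accepted* if $V_k>0$ and one of the following holds:

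- no batch has been accepted yet;
- $k-j\ge N$;
- $V_k>2V_j$.

An accepted batch $j$ is *completed* if none of the batches $j+1,\dots,j+N-1$ is accepted.

**Lemma IV.1.** We have $\sum_kV_k\le4N\sum_{j\text{ completed}}V_j$.

*Proof.* Charge each positive $V_k$ to the last accepted batch $j\le k$. Then $k-j<N$ and $V_k\le2V_j$. So $\sum_kV_k$ is at most $2N$ times the total accepted value.

If an accepted batch is not completed, the next accepted batch has more than twice its value. The input is finite, so the accepted batches split into runs, each ending with a completed batch. The total value of a run is at most twice its last value. ∎

### A. Register Sweep

Near the rate in Theorem III.3, sending the address of one intruder takes almost its whole flight time. A more valuable batch may interrupt a message at any moment, and there are almost no bits to spare for announcing this. Register Sweep makes no announcements. Its pilot always reads the most recent bits as an address.

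Suppose that
$$b\le\frac18,\qquad K\ge\max\Big\{1,\frac1\theta\Big\},\qquad 2^B\ge\frac{68\,\theta K}{\delta}.\tag{4}$$
Take $\tau=1/b\ge8$ and $N=\lfloor B\rfloor\ge6$. By (4), $r\le s\le\min\{v\tau,2\theta\}$, so the $s$-grid and the $r$-grid are defined.

Cut the snake of the $s$-grid into *pieces* of $\lfloor\delta\tau/(2s)\rfloor+1$ cells, the last possibly shorter. The curve through the centers of a piece has length at most $\delta\tau/2$. The grid has at most $8\theta K\tau/s$ cells, so the number of pieces is at most
$$\frac{16\,\theta K}\delta+1\le\frac{17\,\theta K}\delta\le2^{N-1}.$$
Fix a map from the strings of $N-1$ bits onto the pieces. Let $V_k$ be the largest number of intruders of batch $k$ with labels in $S\cap\Gamma$, over all pieces $S$ and all cells $\Gamma$ of the $r$-grid.

> **Algorithm 1: Register Sweep**
>
> *Station.* On accepting batch $k$, discard any unfinished message. Send a string naming a piece that attains $V_k$, as bits $k+1,\dots,k+N-1$. Send zeros when there is no message.
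>
> *Pilot.* Wait until time $(N-1)\tau$. For each $k\ge0$, let $S$ be the piece of $R_k$ named by bits $k+1,\dots,k+N-1$, and spend frame $k+N-1$ as follows.
> 1. In the first quarter, move to the point where tracking of the curve through the centers of $S$ begins.
> 2. In the middle half, track this curve.
> 3. Choose a cell $\Gamma$ of the $r$-grid that maximizes the number of intruders of batch $k$ with labels in $S\cap\Gamma$. In the last quarter, move to the position that the center of $\Gamma$ has at the end of the frame.

**Theorem IV.2 (Register Sweep competitiveness).** Under (1) and (4), Register Sweep is a rate-$b$ algorithm with a finite competitive ratio.

*Proof.* Bit $k+1$ is delivered at time $(k+1)\tau$, when batch $k$ is known. Bit $k+N-1$ is delivered at the start of frame $k+N-1$. Steps 1 and 3 are feasible because any two points of $\mathcal E$ are joined through the apex by a path of length at most $2\le\tau/4$. Step 2 is feasible by Lemma III.2. It exposes all of $S$, so the pilot has the information needed in step 3.

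If batch $k$ is completed, its message is sent intact, and at least $V_k$ of its intruders have been captured by the end of frame $k+N-1$. Let $P$ be the number of pairs $(S,\Gamma)$, which does not depend on $k$. Then $V_k$ is at least a $1/P$ fraction of batch $k$. By Lemma IV.1, the vehicle captures at least a $1/(4NP)$ fraction of all intruders. ∎

### B. Survey and Collect

The second algorithm matches Theorem III.4. The station describes a chain of coarse cells. The vehicle surveys these cells with its sensor, and then collects the best part of what it has found.

The cell size $w$ balances the link against the sensor. Each further cell of a chain takes time of order $1/b$ to transmit and time of order $w^2/s$ to survey, so we take $w$ of order $\sqrt{s/b}$. An offline vehicle crosses a cell in time of order $w$, and is therefore faster by a factor of order $w/s$, that is, of order $1/\sqrt{bs}$.

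In this subsection we assume
$$(1-\delta)B\ge\log K,\qquad K\ge K_0,\tag{5}$$
where $K_0$ is a sufficiently large constant. Put
$$N=\Big\lceil\frac{20}\delta\Big\rceil,\qquad \tau=\frac TN,\qquad a=v\tau=\frac{1-\rho}N,$$
$$m=\Big\lfloor\min\Big\{\frac{\delta B}8,\ \frac{\delta\tau}{6s}\Big\}\Big\rfloor,\qquad w=\sqrt{\frac{\delta\tau s}{6m}}.$$
Here $N$ and $a$ are constants. We have $B\ge\log K$, $\tau/s\ge aK$ and $\tau s=a/K$. For large $K_0$, it follows that
$$m\ge1,\qquad s\le w\le\min\{a,2\theta\}.$$
The number $n$ of cells in the $w$-grid satisfies
$$n\le\frac{8\theta a}{w^2}=\frac{48\,\theta Km}{\delta}.\tag{6}$$

A *plan* is a chain of exactly $m$ cells in the $w$-grid of $R_k$. A *route* is a polygonal curve in $R_k$ of length at most $\delta\tau$. The *yield* of a plan $S$ and a route $\gamma$ is the number of intruders of batch $k$ whose labels lie in $S$ and within distance $r$ of $\gamma$. Let $V_k$ be the largest yield.

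Each plan has a *survey curve*, which starts at the center of its first cell and treats the cells in order. In each cell, the curve runs back and forth along the midlines of $\lceil w/s\rceil\le2w/s$ equal strips. This takes length at most $2w^2/s+w$, and reaching the first midline takes at most $3w$ more. The survey curve therefore passes within distance $s$ of every label in the plan, and its length is at most
$$6mw^2/s=\delta\tau.\tag{7}$$

Finally, divide $R_k$ into $\lceil a/(\delta\tau)\rceil\times\lceil2\theta/(\delta\tau)\rceil$ equal rectangles, and call their centers *staging labels*. Every label of $R_k$ is within distance $\delta\tau$ of a staging label. Since $\tau\ge a$, there are $O(1)$ staging labels.

The *message* for a plan has three parts:

- a header of $O(1)$ bits, naming a staging label within distance $\delta\tau$ of the center of the first cell;
- $\lceil\log n\rceil$ bits naming the first cell;
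- three bits for each further cell, saying whether to stay or in which direction to step, as in a chain code [13].

The bits *of frame* $i$ are those delivered in $(i\tau,(i+1)\tau]$. The first of them is a *flag*, and the others are *payload*.

> **Algorithm 2: Survey and Collect**
>
> *Station.* Raise the flag of frame $k+1$ exactly when batch $k$ is accepted. In that case, discard any unfinished message, and send the message for a plan $S$ attaining $V_k$ in the payload of frames $k+1,\dots,k+N-6$. Unused bits are zero.
>
> *Pilot.* If the flag of frame $k+1$ is raised, abandon the current activity at time $(k+2)\tau$, read the staging label $z_0$, and proceed as follows.
> 1. Move to $\Phi_{(k+N-5)\tau}(z_0)$ and wait there until time $(k+N-5)\tau$.
> 2. In frame $k+N-5$, track the segment from $z_0$ to the center of the first cell of $S$.
> 3. In frame $k+N-4$, track the survey curve of $S$.
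> 4. Choose a route $\gamma$ of largest yield for $S$. In frames $k+N-3,\dots,k+N-1$, track the segment to the start of $\gamma$, and then $\gamma$ itself.
>
> The pilot stays still when it has no task, when a message is malformed, or when the largest yield is zero.

**Lemma IV.3.** Under (1) and (5), Survey and Collect is a rate-$b$ algorithm. It captures at least $V_k$ intruders of every completed batch $k$.

*Proof.* We check first that the messages fit, and then that the motions are feasible.

Each frame has at least $B/N-2$ payload bits. For large $K_0$, the header therefore fits in the first frame. Since $6/N\le0.3\,\delta$, the $N-6$ frames carry at least $(1-0.3\,\delta)B-2N$ payload bits. By (5), (6) and $m\le\delta B/8$, the length of a message is at most
$$\log K+4m+O(1)\le(1-0.5\,\delta)B+O(1).$$
Since $B\ge\log K_0$, the message fits when $K_0$ is large. Unless it is discarded, it has arrived in full by time $(k+N-5)\tau$.

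Let $G$ be the convex hull of the perimeter if $\theta\le\pi/2$, and let $G$ be the sector $\{y\le\rho\}$ of $\mathcal E$ otherwise. Any two points of $G$ are joined within $G$ by a path of length at most $\Delta$. This path is a segment in the first case and passes through the apex in the second.

During frames $k+N-5,\dots,k+N-1$, the labels of $R_k$ are at radii in $[\rho,\rho+6\tau]$. In step 1, the vehicle moves radially to the perimeter if it is outside $G$, crosses $G$, and moves radially out. By induction, it is always either in $G$ or at a radius in $[\rho,\rho+6\tau]$, including at any moment when it is interrupted. Step 1 thus needs time at most
$$\Delta+12\tau\le(1-\delta)N\tau+12\tau\le(N-8)\tau,$$
and time $(N-7)\tau$ is available.

Steps 2 and 3 are feasible by Lemma III.2 and (7). After step 3, the pilot knows every intruder of batch $k$ with label in $S$. This includes those captured earlier, since their labels were exposed at that time.

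For step 4, a route of positive yield passes within distance $r\le w$ of $S$, and $S$ has diameter at most $(m+1)w$. By (7), $\delta\tau\ge6mw$. The segment in step 4 therefore has length at most $(m+2)w+\delta\tau\le2\delta\tau$. By Lemma III.2, the segment and the route can be tracked in three frames.

If batch $k$ is completed, no flag is raised in frames $k+2,\dots,k+N$. All four steps are then carried out for a plan attaining $V_k$, and the chosen route has yield $V_k$. ∎

It remains to compare $V_k$ with the offline optimum. An offline vehicle may capture at any radius and may cut through the apex. The next lemma shows that its captures nevertheless lie along two short chains, at every scale.

**Lemma IV.4.** There is a constant $C_1$ with the following property. Let $r\le w'\le\min\{a,2\theta\}$. The labels of the intruders of batch $k$ captured by any one trajectory are covered by two chains in the $w'$-grid, each with at most $C_1T/w'$ cells.

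*Proof.* We build one chain for each half. The captures occur within a time interval of length $2T$. Since $w'\le T$, we can split it into $J\le3T/w'$ parts of length at most $w'$. From each part that contains a capture in the given half, choose one such captured label. Call these labels $z_1,z_2,\dots$, in order of time. By Lemma III.1(a),
$$\sum_i\|z_{i+1}-z_i\|_\infty\le\lambda(2T+2w'J)\le8\lambda T .$$

By the same lemma, every label of this half captured in the same part as $z_i$ is within $\ell^\infty$-distance $3\lambda w'$ of $z_i$. The cells that meet this neighborhood form a rectangular block of at most $(12\lambda+2)^2$ cells.

Start at a cell containing $z_i$, walk through the block, and return to the same cell. This takes at most $2(12\lambda+2)^2$ steps. Then walk to a cell containing $z_{i+1}$, which takes at most $4\|z_{i+1}-z_i\|_\infty/w'+2$ steps. The resulting chain covers all captured labels of this half. Its number of cells is at most
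$$1+2(12\lambda+2)^2J+\frac{32\lambda T}{w'}+2J=O(T/w').\qquad∎$$

**Lemma IV.5.** Fix an optimal offline trajectory, and let $O_k$ be the number of intruders of batch $k$ that it captures. Then $O_k=O(F)\cdot V_k$.

*Proof.* We cover the labels of these intruders by $O(F)$ plans and, separately, by the neighborhoods of $O(1)$ routes.

There are two ways to cover them by plans. In both, a short final piece is padded by repeating its last cell. First, cutting the snake into plans covers all of $R_k$ with $\lceil n/m\rceil=O(K)$ plans, by (6). Second, cutting the two chains of Lemma IV.4 with $w'=w$ gives at most $2\lceil C_1T/(wm)\rceil$ plans. Since $m\ge\frac12\min\{\delta B/8,\ \delta\tau/(6s)\}$,
$$\Big(\frac T{wm}\Big)^2=\frac{6N}{\delta}\cdot\frac{T}{sm}\le\frac{12N}{\delta^2}\max\Big\{\frac8{bs},\ 6N\Big\}.$$
The second cover thus has $O(\max\{1,(bs)^{-1/2}\})$ plans. As $K\ge1$, the smaller of the two covers has $O(F)$ plans.

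Now apply Lemma IV.4 with $w'=r$, and join the centers of consecutive cells. This gives two curves of length at most $C_1T$ each, and every captured label is within distance $r$ of one of them. Cut these curves into at most $2\lceil C_1N/\delta\rceil=O(1)$ routes.

Each of the $O_k$ intruders counts toward the yield of at least one of the resulting $O(F)$ pairs of a plan and a route. Each pair has yield at most $V_k$. ∎

**Theorem IV.6 (Survey and Collect competitiveness).** Under (1) and (5), Survey and Collect is $O(F)$-competitive.

*Proof.* The batches are disjoint. Lemmas IV.5, IV.1 and IV.3 give, in this order,
$$\mathcal O(I)=\sum_kO_k\le O(F)\sum_kV_k\le O(F)\cdot4N\sum_{j\text{ completed}}V_j\le O(F)\cdot A(I).\qquad∎$$

## V. Parameter Regimes and Observations

Theorems III.3, III.4, IV.2 and IV.6 combine into the following statement.

**Corollary V.1 (Data-rate theorem).** For all $\rho$, $\theta$ and $\delta$, there are constants $C$ and $K_0$ such that the following hold whenever (1) is satisfied, $0<r\le s$ and $K=v/s\ge K_0$.

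1. If $bT<\log K-C$, then $c(b)=\infty$.
2. If $bT\ge\log K+C$ and $b\le1/8$, then $c(b)<\infty$.
3. If $(1-\delta)bT\ge\log K$, then $F/C\le c(b)\le CF$.

Condition (1) remains true when $\delta$ is decreased. Parts 1 and 3 therefore place the onset of finite competitiveness at $bT=(1+o(1))\log K$ as $K\to\infty$. If the intruders are slow enough that $T\ge8(\log K+C)$, parts 1 and 2 locate it to within a constant number of bits per flight time.

Among the rates covered by part 3, there are three regimes.

| Rate | Optimal competitive ratio |
|---|---|
| $b\le s/v^2$ | $\Theta(v/s)$ |
| $s/v^2\le b\le1/s$ | $\Theta(1/\sqrt{bs})$ |
| $b\ge1/s$ | $\Theta(1)$ |

*A plateau.* In the first regime, extra bits improve the ratio by at most a constant factor. This regime may be empty, but it may also be long. For example, take $s=v^2$ and let $v\to0$. The ratio becomes finite at a rate of order $v\log(1/v)$. From a fixed factor above that rate up to $b=1$, it is of order $1/v$. It then falls as $b^{-1/2}$ until $b=1/v^2$.

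*Bandwidth and sensing are interchangeable.* In the second regime, the order of the ratio depends only on the product $bs$. In all three regimes, it does not depend on the capture radius $r\le s$.

*Vehicles without a sensor.* If $s=r$, every intruder whose label is exposed is also captured. The last step of each algorithm can then be dropped, and neither pilot uses its sensor. So Corollary V.1 holds, with $s=r$, for a vehicle that has no sensor at all. At $b=0$, Theorem III.3 shows that under (1) a deterministic open-loop patrol can have a finite ratio only if $v=O(r)$. For small $r$, this is the order of speed at which Angular Sweep already captures every intruder [1].

*Comparison with SNP.* Fix $\rho$, $\theta$ and $v$, and let $s=r\to0$. The guarantee for SNP in [1] assumes $T\ge3D$, where the decision interval $D$ tends to $\Delta$. Naming one sector per interval takes the rate $b=(\log n_s)/D=\Theta(\log(1/r))$. For small $r$, we have $\Delta\le T/2$ and $bT\ge3\log n_s\ge2\log K$. Part 3 then applies with $\delta=\min\{1/2,1-v\}$. At this rate, Survey and Collect achieves a ratio of order $(r\log(1/r))^{-1/2}$, compared with the guarantee of order $1/r$ for SNP. No algorithm at this rate does better by more than a constant factor.

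## VI. Conclusion and Future Directions

We have treated the information supplied to a perimeter defender as a resource. Under the speed conditions (1), and for large $v/s$, a finite deterministic competitive ratio first becomes possible at about $\log(v/s)$ bits per flight time. From any fixed factor above this rate, we determined the optimal ratio up to constants. It is $v/s$ on a plateau, which may be empty, then follows the square-root law $1/\sqrt{bs}$, and becomes bounded at a rate of order $1/s$. In this range, neither randomization nor a station that knows the future changes its order.

We have not determined the order of the ratio in the narrow window $bT=(1+o(1))\log(v/s)$, nor the randomized ratio below that window. Our constants are not optimized, and we give no bound on the time needed to compute a best plan. Other natural directions are noisy links, three-dimensional cones, and several vehicles that share one broadcast channel.
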